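\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ad}{ad}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathcal E}
\newcommand{\pf}{\noindent\emph{Proof: }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{Exponential Convergence under the Small Gain Condition for Quantum Systems with Sector Bounded Hamiltonian Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guaranteed cost analysis of linear quantum systems with non-quadratic Hamiltonian perturbations rests on a small gain inequality, which bounds a time average. We show that, for every time-independent sector bounded perturbation, the same inequality makes all finite energy states converge exponentially to a finite dimensional attractor. If the perturbation also satisfies Cauchy-type (analytic) bounds, a condition on the zeros of the nominal system reduces the attractor to one state, with a rate that is uniform over the uncertainty class. The condition holds when every mode is damped, even at zero temperature, and also allows undamped modes. For passive nominal systems satisfying the inequality, the criterion is exact. The steady state is unique for all analytic perturbations, with arbitrary sector offset, if and only if every passive quadratic perturbation of the same modes, however large, leaves the drift matrix Hurwitz. For such systems, almost every passive guaranteed cost controller has this property if there are at least as many independent loss channels as perturbed modes, and none has it otherwise.
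\end{abstract}

\section{INTRODUCTION}
Models of optical and superconducting devices often consist of a known linear part and an imperfectly known nonlinearity. Robust quantum control treats such models by dissipation inequalities \cite{JNP,JG}. In \cite{PUJ}, a small gain condition is shown to give mean square stability under sector bounded Hamiltonian perturbations. Xiang, Petersen and Dong \cite{XPD} turn this condition into a bound on a long-run quadratic cost, and design coherent controllers by adding a term to the Hamiltonian.

These results bound the upper limit of a time average. They do not say whether the device settles to an operating state, whether that state depends on the preparation, or how fast it is reached. The questions are substantial because the sector bound contains an offset, and so allows the nonlinearity to be strong in any bounded region of phase space.

Lyapunov inequalities are known to give the existence of stationary states \cite{FR1,Pan} and the propagation of moments \cite{GMR}. The standard algebraic tests for uniqueness use a faithful stationary state or irreducibility \cite{Fri,FR2}, and both can fail at zero temperature. The closest earlier results known to us concern the quantum Fokker--Planck equation. For subquadratic perturbations of a harmonic potential and nondegenerate noise, \cite{AFN} proves convergence to a unique state without a rate. An exponential rate is proved in \cite{AGG} for small smooth perturbations. The recent paper \cite{KMHM} treats the stability of bosonic fixed points under weak Kerr perturbations, which are not sector bounded.

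This paper obtains exponential convergence with no smallness assumption other than the small gain condition. That condition alone gives a finite dimensional exponential attractor. The main task is to decide when the attractor is a single state, given that the noise may be vacuum noise and may enter only some modes. For analytic perturbations we relate this to the zeros of the linear system from the nonlinear force to the coupling operators. Zeros in either open half plane do no harm. For passive systems we identify exactly which zeros on the imaginary axis can destroy uniqueness. They produce dark modes of the kind studied for linear systems in \cite{Yam}.

Several tools are borrowed: quasi-compactness \cite{YK}, the weighted norm proof of Harris' theorem \cite{HM}, Nelson's commutator estimates for analytic vectors \cite{Nel}, invariant supports \cite{FR2}, and controlled invariant subspaces \cite{Won}. The main new step is Lemmas \ref{past} and \ref{core}, which apply linear zero dynamics to the supports of non-Gaussian states.

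Section \ref{sys} defines the systems and their evolution, and Section \ref{pert} defines two classes of perturbations. Section \ref{perf} contains the convergence theorems. Section \ref{design} applies them to controller design, Section \ref{ex} gives an example, and Section \ref{con} concludes.

\section{QUANTUM SYSTEMS}\label{sys}
Let $x=(x_1,\dots,x_{2n})^T$ be the position and momentum operators on $L^2(\mathbb R^n)$, with $[x_j,x_k]=i\Theta_{jk}$. Let $\mathcal S$ be the Schwartz space and $\N=x^Tx$. Operator inequalities are meant as forms on $\mathcal S$. The symbol $^*$ denotes an operator adjoint, and $C$ denotes constants that may change from line to line.

We consider systems $(S,L,H)$ with $S=I$ and
\[
H=H_1+H_2,\qquad H_1=\tfrac12x^TMx,\qquad L=\Lambda x,
\]
where $M$ is real symmetric, $\Lambda\in\mathbb C^{m\times2n}$, and $H_2$ is a time-independent perturbation. With $D=-iH-\frac12\sum_\nu L_\nu^*L_\nu$, the generator and its predual are
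\[
\G(X)=D^*X+XD+\sum_\nu L_\nu^*XL_\nu,\qquad
\G_*(\sigma)=D\sigma+\sigma D^*+\sum_\nu L_\nu\sigma L_\nu^*.
\]
The generator obeys the product rule
\begin{equation}\label{prod}
\G(XY)=\G(X)Y+X\G(Y)+\sum_\nu[L_\nu^*,X][Y,L_\nu].
\end{equation}
The nominal drift matrix, the drift with reversed damping, and the noise matrix are
\[
A=\Theta(M+\operatorname{Im}\Lambda^\dag\Lambda),\qquad
\tilde A=\Theta(M-\operatorname{Im}\Lambda^\dag\Lambda),\qquad
\Omega=\Theta\Lambda^\dag\Lambda\Theta^T.
\]

For a positive operator $U$ with bounded inverse, put $\|\sigma\|_U=\|U^{1/2}\sigma U^{1/2}\|_1$, where $\|\cdot\|_1$ is the trace norm. For Hermitian $\sigma$, the Jordan decomposition of $U^{1/2}\sigma U^{1/2}$ gives
\begin{equation}\label{base}
\|\sigma\|_U=\min\{\Tr U(\sigma_1+\sigma_2):\ \sigma=\sigma_1-\sigma_2,\ \sigma_1,\sigma_2\ge0\}.
\end{equation}
Let $\mathcal B$ be the Banach space of operators with $\|\sigma\|_\N<\infty$. Its states are the states of finite energy. We call $\sigma$ \emph{smooth} if $\|\sigma\|_{\N^k}<\infty$ for all $k$.

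We use Lyapunov operators $V=x^TPx$ with $P>0$ real symmetric. Such a $V$ is an oscillator Hamiltonian. It has a compact inverse and eigenvectors in $\mathcal S$, and $V^k$ and $\N^k$ are equivalent as forms. In particular, sets of positive operators with $\Tr V\sigma\le C$ are compact in trace norm.

A \emph{solution} of the master equation is a family $\sigma_t$, locally bounded in $\mathcal B$, such that
\begin{equation}\label{weak}
\Tr X\sigma_t=\Tr X\sigma_0+\int_0^t\Tr\G(X)\sigma_s\,ds
\qquad\text{for all }X=|\phi\rangle\langle\psi|,\quad\phi,\psi\in\mathcal S.
\end{equation}
The next lemma is of a standard type (compare \cite{AFN,GMR}). We prove it because the operators are unbounded.

\begin{lemma}\label{wp}
Let $H$ be symmetric on $\mathcal S$ with $\|H\psi\|\le C\|\N\psi\|$. Let $W=x^TRx$ with $R\ge0$ real, and suppose that
\begin{equation}\label{drift}
\G(V)+W\le-cV+\lambda,\qquad c,\lambda>0.
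\end{equation}
Then each $\sigma\in\mathcal B$ is the initial value of exactly one solution $T_t\sigma$. The maps $T_t$ extend to a strongly continuous semigroup of completely positive trace preserving (CPTP) maps on the trace class. For states $\rho\in\mathcal B$,
\begin{equation}\label{energy}
\Tr VT_t\rho\le e^{-ct}\Tr V\rho+\frac\lambda c,\qquad
\int_0^t\Tr WT_s\rho\,ds\le\Tr V\rho+\lambda t.
\end{equation}
Suppose also that $H$ is continuous from $\mathcal S$ to $\mathcal S$ and that $\G(V^k)\le C_kV^k$ for all $k$. Then $T_t$ preserves smooth operators, and on them $\frac d{dt}T_t\sigma=\G_*T_t\sigma=T_t\G_*\sigma$ in every norm $\|\cdot\|_{\N^k}$.
\end{lemma}

\pf Let $\Pi_h$ be the spectral projection of $V$ on $[0,h]$. The maps $\sigma\mapsto\Pi_h\G_*(\sigma)\Pi_h$ generate completely positive semigroups on the finite dimensional spaces of operators supported in $\ran\Pi_h$. Let $\rho^h_t$ be the orbit of $\Pi_h\rho\Pi_h$. If a polynomial $f$ is non-negative on $(h,\infty)$, then
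\begin{equation}\label{gal}
\frac d{dt}\Tr f(V)\rho_t^h=\Tr\G(f(V))\rho_t^h-\sum_\nu\Tr L_\nu^*(I-\Pi_h)f(V)L_\nu\rho_t^h\le\Tr\G(f(V))\rho_t^h.
\end{equation}
The choice $f=1$ shows that the trace does not increase. The choice $f(V)=V$ gives (\ref{energy}) for $\rho_t^h$. The choice $f(V)=V-h$ shows that the trace lost by time $t$ is at most $(\Tr V\rho+\lambda t)/h$.

If $\phi,\psi$ are eigenvectors of $V$, then $\rho_t^h$ satisfies (\ref{weak}) for large $h$, and $\G(X)$ is bounded. Thus matrix elements are equicontinuous. By compactness, a subsequence converges in trace norm, locally uniformly in $t$. The limit has trace one, satisfies (\ref{energy}) by Fatou's lemma, and satisfies (\ref{weak}) by density.

For uniqueness, note that $V^{-1/2}HV^{-1/2}$ is bounded, by interpolation. Hence $\Tr\G(X)\sigma$ is a bounded bilinear form on $\mathcal B\times\mathcal B$. For a Hermitian solution, differentiate $\Tr(\Pi_h\sigma_t\Pi_h)^2$, integrate in time, and let $h\to\infty$. In terms of the Hilbert--Schmidt norm, this gives
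\[
\|\sigma_t\|_2^2-\|\sigma_0\|_2^2=\int_0^t\sum_\nu\Big([L_\nu,L_\nu^*]\,\|\sigma_s\|_2^2-\|[L_\nu,\sigma_s]\|_2^2\Big)ds.
\]
The commutators $[L_\nu,L_\nu^*]$ are numbers, so Gronwall's inequality gives uniqueness. Uniqueness gives the semigroup law and convergence of the whole family $\rho_t^h$. Complete positivity passes to the limit.

Under the additional assumptions, (\ref{gal}) with $f(V)=V^k$ and (\ref{base}) show that $T_t$ is locally bounded in every norm $\|\cdot\|_{\N^k}$. A smooth orbit is then continuous in each of these norms. Since $\G_*$ is continuous on smooth operators, (\ref{weak}) holds as an integral equation in each norm. \eop

\section{PERTURBATIONS OF THE HAMILTONIAN}\label{pert}
\subsection{Sector Bounded Perturbations}
Fix a real matrix $E$ with $2n$ columns, and put $z=Ex$ and $B=\Theta E^T$. For $\gamma>0$ and $\delta\ge0$, let $\mathcal W(\gamma,\delta)$ be the set of symmetric operators $H_2$ on $\mathcal S$ such that $\|H_2\psi\|\le C\|\N\psi\|$ for some $C$, and
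\begin{equation}\label{sector}
i[H_2,x]=Bw,\qquad w^Tw\le\frac1{\gamma^2}z^Tz+\delta
\end{equation}
for a vector $w$ of symmetric operators on $\mathcal S$. The first relation says that $H_2$ depends only on $z$ and has gradient $w$. The second is the sector bound of \cite{PUJ,XPD}, imposed here on the whole gradient. We have $\G(x)=Ax+Bw$.

\subsection{Analytic Perturbations}
Write $\ad_X(Y)=[X,Y]$. For $\beta>0$, let $\mathcal W(\gamma,\delta,\beta)$ consist of those $H_2\in\mathcal W(\gamma,\delta)$ for which $H_2$ and $w$ preserve $\mathcal S$ and
\begin{equation}\label{analytic}
\|H_2\psi\|\le\beta\|\N\psi\|,\qquad
\|\ad_{x_{j_1}}\cdots\ad_{x_{j_k}}(w_l)\psi\|\le\beta^{k+1}k!\,\|\N^{1/2}\psi\|\quad(k\ge0).
\end{equation}
These are Cauchy estimates, and we call such perturbations \emph{analytic}. Neither $\delta$ nor $\beta$ will be required to be small.

\begin{lemma}\label{examples}
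The following perturbations belong to $\mathcal W(\gamma,\delta,\beta)$ for some $\delta$ and $\beta$. In (c) and (d), $z$ is the vector of quadratures of $d$ modes.
\begin{itemize}
\item[(a)] $\frac12z^T\Delta z$, where $\Delta$ is real symmetric and $\|\Delta\|\le1/\gamma$.
\item[(b)] Real linear combinations of drives $u^Tz$ and Josephson terms $\cos(u^Tz+\varphi)$, with arbitrary amplitudes.
\item[(c)] Finite Hermitian matrices in the Fock basis of the $d$ modes.
\item[(d)] Anti-normally ordered operators $\hat f=(2\pi)^{-d}\int f(u)|u\rangle\langle u|\,du$. Here $|u\rangle$ is a coherent state, and $f$ is real and locally Lipschitz with $|\nabla f(u)|^2\le|u|^2/\gamma^2+\delta_0$.
\end{itemize}
\end{lemma}

\pf In (a), $w=\Delta z$. In (b), $w$ is bounded, and each commutator multiplies $e^{iu^Tz}$ by a constant.

A $k$-fold commutator of a Fock matrix unit is a sum of $2^k$ operators $|\phi\rangle\langle\chi|$ with $\|\phi\|\,\|(z^Tz)^{1/2}\chi\|\le C^{k+1}\sqrt{k!}$. This proves (c), and $w$ is again bounded.

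In (d), translation covariance gives $w=\widehat{\nabla f}$. The Schwarz inequality for $f\mapsto\hat f$ gives (\ref{sector}) with $\delta=\delta_0+d/\gamma^2$. Commutators may be taken under the integral, where they act on $|0\rangle\langle0|$. Let $\phi_u$ denote $\phi$ displaced by $u$. If $|g(u)|\le C(1+|u|)$, Moyal's identity gives
\[
\Big\|\int g(u)|\phi_u\rangle\langle\chi_u|\psi\,du\Big\|\le C\|\phi\|\,\|(z^Tz)^{1/2}\chi\|\,\|\N^{1/2}\psi\|.
\]
Together with the estimate used for (c), this proves (\ref{analytic}). \eop

The ordering in (d) is that of the series $\sum S_{kl}\zeta^k(\zeta^*)^l$ in \cite{XPD} when $\zeta$ is an annihilation operator. With this ordering, a pointwise sector bound on the symbol already implies (\ref{analytic}).

\section{PERFORMANCE ANALYSIS}\label{perf}
For $W=x^TRx$ with $R\ge0$ and an initial state $\rho\in\mathcal B$, the cost is
\[
J(\rho)=\limsup_{t\to\infty}\frac1t\int_0^t\Tr WT_s\rho\,ds.
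\]
The \emph{small gain condition} is the existence of a real $P>0$ and a $\tau>0$ with
\begin{equation}\label{lmi}
A^TP+PA+\tau^2PBB^TP+\frac{E^TE}{\gamma^2\tau^2}+R<0.
\end{equation}
Up to the normalization of $\gamma$ and $\tau$, this is the quadrature form of the condition in \cite[Theorem 1]{XPD}. By the bounded real lemma, it holds if and only if $A$ is Hurwitz and $\|E(sI-A)^{-1}B\|_\infty<\gamma$.

Let $H_2\in\mathcal W(\gamma,\delta)$. By (\ref{prod}),
\[
\G(V)=x^T(A^TP+PA)x+x^TPBw+w^TB^TPx+\Tr P\Omega.
\]
As in \cite{XPD}, bound the cross terms by $\tau^2x^TPBB^TPx+\tau^{-2}w^Tw$. Since (\ref{lmi}) is strict, (\ref{drift}) holds for some $c>0$ independent of $H_2$, with
\begin{equation}\label{lambda}
\lambda=\Tr P\Omega+\delta/\tau^2.
\end{equation}
Hence Lemma \ref{wp} applies. For analytic $H_2$, its last part applies too. Indeed, $\G(V^k)$ is a combination of words of length at most $2k$ in $x$ and $w$, with at most one letter $w$. Commuting that letter to the middle and using (\ref{analytic}) gives $\G(V^k)\le C_kV^k$.

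The system is \emph{exponentially ergodic} if there are a stationary state $\pi\in\mathcal B$ and constants $C,\alpha>0$ such that
\begin{equation}\label{erg}
\|T_t\rho-\pi\|_\N\le Ce^{-\alpha t}\Tr\N\rho\qquad\text{for all states }\rho\in\mathcal B,\ t\ge0.
\end{equation}
This controls both the trace distance and the second moments. In particular, $J(\rho)=\Tr W\pi$ for every $\rho\in\mathcal B$. The uncertain system is \emph{robustly ergodic} if, for each $\delta$ and $\beta$, (\ref{erg}) holds for all $H_2\in\mathcal W(\gamma,\delta,\beta)$ with $C$ and $\alpha$ independent of $H_2$.

\subsection{Sector Bounded Perturbations}
\begin{theorem}\label{th1}
Suppose (\ref{lmi}) holds and $H_2\in\mathcal W(\gamma,\delta)$. Then there are distinct real numbers $\omega_0=0,\omega_1,\dots,\omega_q$, finite rank projections $\E_j$ on $\mathcal B$, and $C,\alpha>0$ such that
\begin{equation}\label{attr}
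\Big\|T_t\sigma-\sum_{j=0}^qe^{i\omega_jt}\E_j\sigma\Big\|_\N\le Ce^{-\alpha t}\|\sigma\|_\N\qquad(\sigma\in\mathcal B).
\end{equation}
The upper limit defining the cost is a limit, and $J(\rho)=\Tr W\E_0\rho\le\lambda$. The system is exponentially ergodic if and only if it has only one stationary state. This is the case if the noise is nondegenerate, that is, if $\ker\Lambda=\{0\}$ in $\mathbb C^{2n}$.
\end{theorem}

The proof uses two lemmas. Both assume the hypotheses of the theorem.

\begin{lemma}\label{qc}
A decomposition (\ref{attr}) exists.
\end{lemma}

\pf Put $U_t=e^{-ct}V+\lambda/c$. By (\ref{base}) and (\ref{energy}), $\|T_t\sigma\|_V\le2\|\sigma\|_{U_t}$, where the factor 2 allows for non-Hermitian $\sigma$. Thus $T_t$ is bounded on $\mathcal B$, uniformly in $t$. Let $X_t=(U_tV^{-1})^{1/2}$. Writing $\sigma-\Pi_h\sigma\Pi_h=(I-\Pi_h)\sigma+\Pi_h\sigma(I-\Pi_h)$, we obtain
\[
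\|T_t(\sigma-\Pi_h\sigma\Pi_h)\|_V\le4\|X_t\|\,\|X_t(I-\Pi_h)\|\,\|\sigma\|_V\le C\Big(e^{-ct}+\frac\lambda{ch}\Big)^{1/2}\|\sigma\|_V.
\]
So some $T_{t_0}$ lies at distance less than one from an operator of finite rank. Its spectrum therefore consists of finitely many unimodular eigenvalues of finite algebraic multiplicity, and a part contained in a disc of radius less than one \cite{YK}.

Let $\E$ be the Riesz projection for the unimodular eigenvalues. It commutes with every $T_t$, and $T_t(I-\E)$ decays exponentially. On $\ran\E$, the semigroup is a bounded continuous matrix semigroup with unimodular eigenvalues. Its generator there is diagonalizable, with eigenvalues $i\omega_j$. One of them is zero, because the trace is preserved. \eop

Write $\hat T_t=\sum_je^{i\omega_jt}\E_j$ for $t\in\mathbb R$, so that $\hat T_0=\E$. We call a state $\rho\in\ran\E$ \emph{persistent}, and write $\rho(t)=\hat T_t\rho$.

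\begin{lemma}\label{pair}
Each $\hat T_t$ extends to a CPTP map on the trace class with range $\ran\E$. If $\operatorname{rank}\E>1$, there are persistent states with
\begin{equation}\label{orth}
\rho_1(t)\rho_2(t)=0\qquad\text{for all }t\in\mathbb R.
\end{equation}
If $\operatorname{rank}\E_0>1$, they can be chosen stationary.
\end{lemma}

\pf Choose $t_l\to\infty$ with $e^{i\omega_jt_l}\to1$ for all $j$. Then $T_{t+t_l}\to\hat T_t$ on $\mathcal B$, and by density strongly on the trace class. This proves the first statement. On $\ran\E$, the maps $\hat T_t$ form a group of trace norm contractions, hence of isometries.

Take a Hermitian $\sigma\in\ran\E$ with $\Tr\sigma=0$ and $\|\sigma\|_1=2$. Let $\sigma=\rho_1-\rho_2$ be its Jordan decomposition. The states $\hat T_t\rho_1$ and $\hat T_t\rho_2$ are at trace distance 2. They are therefore orthogonal, and are the Jordan parts of $\hat T_t\sigma$. At $t=0$ this gives $\E\rho_i=\rho_i$. If $\sigma\in\ran\E_0$, it gives $\hat T_t\rho_i=\rho_i$ for all $t$. \eop

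\noindent\emph{Proof of Theorem \ref{th1}:} Lemma \ref{qc} and (\ref{energy}) give (\ref{attr}) and the statement about the cost. The projection $\E_0$ is the time average of $\hat T_t$, so its range is the span of the stationary states. Exponential ergodicity is equivalent to $\operatorname{rank}\E=1$.

By the Choi--Effros theorem \cite{CE}, the range of the unital completely positive projection $\E^*$ is a $C^*$-algebra with product $\E^*(XY)$. The maps $\hat T_t^*$ are unital and completely positive, as are their inverses. They thus form a continuous group of automorphisms of this finite dimensional algebra. Such a group is inner, so it fixes a maximal abelian subalgebra. Hence $\operatorname{rank}\E_0=1$ implies $\operatorname{rank}\E=1$.

Now let $\ker\Lambda=\{0\}$. The form of $-D^*$ is bounded and coercive on $\mathcal H^1=\operatorname{dom}\N^{1/2}$, and so defines an analytic semigroup $e^{sD^*}$. Let $\pi$ be a stationary state, $Q$ its support projection, and $\phi_s=e^{sD^*}\phi$. Since $\pi\in\mathcal B$, (\ref{weak}) extends to vectors in $\mathcal H^1$ and gives
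\[
\frac d{ds}\langle\phi_s,\pi\phi_s\rangle=-\sum_\nu\|(L_\nu\pi^{1/2})^*\phi_s\|^2\qquad(s>0).
\]
Hence $\ker\pi$ is invariant under $e^{sD^*}$, and $(L_\nu\pi^{1/2})^*$ vanishes on $\ker\pi$.

The orthogonal projection onto a closed invariant subspace of such a semigroup preserves the form domain \cite[Theorem 2.2]{Ouh}. Thus $Q\mathcal H^1\subset\mathcal H^1$. Each $x_j$ is a combination of the $L_\nu^*$, so $Qx_j(I-Q)=0$ on $\mathcal H^1$. By symmetry, $Q$ commutes with every $x_j$ on the core $\mathcal H^1$. Irreducibility of the Weyl operators gives $Q=I$. All stationary states are therefore faithful, and Lemma \ref{pair} gives $\operatorname{rank}\E_0=1$. \eop

\subsection{Analytic Perturbations}
We now allow degenerate noise. Let $\mathcal V\subset\mathbb C^{2n}$ be the subspace of final values $v(0)$ of solutions of
\begin{equation}\label{zero}
\dot v=\tilde Av+Bu,\qquad\Lambda v=0\qquad\text{on }(-\infty,0],
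\end{equation}
where $v$ and $u$ are bounded, continuous and complex valued. All subspaces and ranges below are complex, and a bar denotes complex conjugation.

\medskip\noindent\emph{Condition (Z).} There are subspaces $\mathcal U_0,\mathcal U_+\subset\mathbb C^{2n}$ and a complex matrix $G$ such that:
\begin{itemize}
\item[(Z1)] $\mathcal V\cap\bar{\mathcal V}\subset\mathcal U_0\oplus\mathcal U_+$ and $(\mathcal U_0\oplus\mathcal U_+)\cap\ran B=\{0\}$;
\item[(Z2)] $A+BG$ leaves both subspaces invariant, with purely imaginary spectrum on $\mathcal U_0$ and spectrum in the open right half plane on $\mathcal U_+$;
\item[(Z3)] $E\,\mathcal U_0=\{0\}$.
\end{itemize}
This condition involves only the nominal linear system and $E$.

\begin{theorem}\label{th2}
If (\ref{lmi}) and (Z) hold, the uncertain system is robustly ergodic. In particular, (\ref{lmi}) alone suffices if $\ker\Lambda\cap\ker\bar\Lambda=\{0\}$, as is the case when every mode has a loss channel.
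\end{theorem}

The proof uses three lemmas, in which (\ref{lmi}) holds and $H_2\in\mathcal W(\gamma,\delta,\beta)$. The first bounds the moments of persistent states. Put $y=P^{1/2}x$, and let $Y_k=y^{\otimes k}$ be the column of all words of length $k$ in the components of $y$.

\begin{lemma}\label{mom}
There is a constant $\Gamma$ such that $\|Y_k\rho^{1/2}\|_2\le(\Gamma k)^k$ for all persistent states $\rho$ and all $k\ge1$. In particular, persistent states are smooth.
\end{lemma}

\pf First let $\rho$ be any smooth state, and put $u_k=\|Y_k\rho^{1/2}\|_2$, with $u_0=1$ and $u_{-1}=0$. Since $V=y^Ty$, we have $u_k=\|V^{1/2}Y_{k-1}\rho^{1/2}\|_2$. Constants in this proof do not depend on $k$.

The vector $b=\G(y)$ satisfies Cauchy estimates like those for $w$, and $y^Tb+b^Ty\le-cV+\lambda$. By (\ref{prod}),
\begin{align*}
\G(Y_k^\dag Y_k)&=Y_k^\dag\G(Y_k)+\G(Y_k)^\dag Y_k+\sum_\nu[Y_k,L_\nu]^\dag[Y_k,L_\nu],\\
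\G(Y_k)&=\sum_{l=1}^kZ_l+Z_0,\qquad Z_l=Y_{l-1}\otimes b\otimes Y_{k-l}.
\end{align*}
Here $Z_0$ collects the terms in which two letters are replaced by a constant. Thus $\|Z_0\rho^{1/2}\|_2\le Ck^2u_{k-2}$. Similarly, $\|[Y_k,L_\nu]\rho^{1/2}\|_2\le Cku_{k-1}$.

Let $p_l$ be the permutation of tensor indices that moves index $l$ to the front. In $Z_l$, commute $b$ to the left. There are at most $k^j/j!$ terms in which $b$ carries $j$ commutators. Each has norm at most $C^{j+1}j!\,u_{k-j}$ on $\rho^{1/2}$. For a sufficiently large $C_0\ge1$, it follows that
\[
\|(p_lZ_l-b\otimes Y_{k-1})\rho^{1/2}\|_2\le e_k,\qquad
\|(p_lY_k-Y_k)\rho^{1/2}\|_2\le e_k,\qquad
e_k=\sum_{j=1}^k(C_0k)^ju_{k-j}.
\]
Also $\|(b\otimes Y_{k-1})\rho^{1/2}\|_2\le Cu_k$, and
\[
2\operatorname{Re}\Tr Y_k^\dag(b\otimes Y_{k-1})\rho=\Tr Y_{k-1}^\dag(y^Tb+b^Ty)Y_{k-1}\rho\le-cu_k^2+\lambda u_{k-1}^2.
\]
Since $p_l$ is unitary, these estimates give
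\[
\Tr\G(Y_k^\dag Y_k)\rho\le k(-cu_k^2+Cu_ke_k+Ce_k^2)\le k\big(-\tfrac c2u_k^2+Ce_k^2\big).
\]

Apply this along $T_t\rho$. By induction, the upper limits $\bar u_k$ as $t\to\infty$ are finite and satisfy
\[
\bar u_k\le C_1\sum_{j=1}^k(C_0k)^j\bar u_{k-j}.
\]
With $\Gamma=C_0(1+C_1)$, a second induction gives $\bar u_k\le(\Gamma k)^k$. Moments are lower semicontinuous in trace norm, so $\E\rho=\lim T_{t_l}\rho$ obeys the same bounds. Finally, approximate a persistent state by smooth states and apply $\E$. \eop

The second lemma uses the infinite past of a persistent state to find linear operators that preserve its support.

\begin{lemma}\label{past}
Let $\rho$ be persistent, and let $Q_t$ be the support projection of $\rho(t)$. If $\ell\in\mathbb C^{2n}$ satisfies $\ell^T\mathcal V=\{0\}$, then $(I-Q_t)(\ell^Tx)\rho(t)=0$ for all $t$.
\end{lemma}

\pf If $Q_s\phi=0$, the non-negative function $\langle\phi,\rho(\cdot)\phi\rangle$ vanishes at $s$, and so does its derivative. This derivative equals $\sum_\nu\|(L_\nu\rho(s)^{1/2})^*\phi\|^2$. Hence $L_\nu\rho(s)$ and $\rho(s)L_\nu^*$ are supported in $\ran Q_s$ on both sides.

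For $s\le t$, the map $T_{t-s}$ takes trace class operators supported in $\ran Q_s$ to operators supported in $\ran Q_t$. This is clear for positive operators dominated by a multiple of $\rho(s)$, and their span is dense.

Fix $t$, a vector $\phi\in\ker Q_t$, and any vector $\chi$. For $s\le t$ define, componentwise,
\[
v(s)=\langle\phi,T_{t-s}(x\rho(s))\chi\rangle,\qquad u(s)=\langle\phi,T_{t-s}(w\rho(s))\chi\rangle.
\]
These functions are continuous and bounded, because $T_{t-s}$ contracts the trace norm. The preceding two paragraphs give $\Lambda v=0$. A direct calculation gives
\[
x\G_*(\rho)-\G_*(x\rho)=[x,D]\rho+\sum_\nu[x,L_\nu]\rho L_\nu^*,\qquad
[x,D]=\tilde Ax+Bw-i\Theta\Lambda^\dag L.
\]
The commutators $[x,L_\nu]$ are constant vectors, and the terms $L_\nu\rho$ and $\rho L_\nu^*$ do not contribute to $\dot v$. Thus $\dot v=\tilde Av+Bu$, so $v(t)\in\mathcal V$. Therefore $\langle\phi,(\ell^Tx)\rho(t)\chi\rangle=\ell^Tv(t)=0$. \eop

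The third lemma uses the infinite future to deal with the remaining directions.

\begin{lemma}\label{core}
Under (Z), no two persistent states satisfy (\ref{orth}).
\end{lemma}

\pf Suppose that $\rho_1$ and $\rho_2$ do. Among operators that are continuous on $\mathcal S$ together with their adjoints, define the linear space
\[
\mathcal I=\{X:\ \rho_1(t)X\rho_2(t)=0\text{ for all }t\in\mathbb R\}.
\]
It contains the identity. We show that it contains every polynomial in $x$. Three properties are needed.

\emph{Property 1: multiplication.} If $X\in\mathcal I$ and $\ell^T\mathcal V=\{0\}$, then $X(\ell^Tx)$ and $(\bar\ell^Tx)X$ lie in $\mathcal I$. Indeed, $\rho_1(t)X$ is bounded and vanishes on the support of $\rho_2(t)$, so the first claim follows from Lemma \ref{past}. The second follows by taking adjoints and exchanging the two states.

\emph{Property 2: evolution.} Fix $t$ and unit vectors $\chi_1,\chi_2$. Put
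\[
\psi_i=\rho_i(t)\chi_i,\qquad\sigma_s=T_s(|\psi_2\rangle\langle\psi_1|),\qquad\langle X\rangle_s=\Tr X\sigma_s.
\]
Since $|\psi_i\rangle\langle\psi_i|\le\rho_i(t)$, complete positivity gives
\[
\begin{bmatrix}\rho_2(t+s)&\sigma_s\\ \sigma_s^*&\rho_1(t+s)\end{bmatrix}\ge0.
\]
Hence $\sigma_s=\rho_2(t+s)^{1/2}C_s\,\rho_1(t+s)^{1/2}$ with $\|C_s\|\le1$. It follows that $\langle X\rangle_s$ is bounded on $s\ge0$, and is identically zero if $X\in\mathcal I$. By Lemma \ref{wp}, $\frac d{ds}\langle X\rangle_s=\langle\G(X)\rangle_s$. Conversely, if $\langle X\rangle_0=0$ for all choices of $t,\chi_1,\chi_2$, then $X\in\mathcal I$.

\emph{Property 3: continuation.} Let $X,X'$ be polynomials and $q$ a real linear combination of the $x_j$. If $Xq^kX'\in\mathcal I$ for all $k\ge0$, then $Xe^{iq}X'\in\mathcal I$. Indeed, $X'\psi_2$ is an analytic vector for $q$ by Lemma \ref{mom}. So the function $s\mapsto\langle X^*\psi_1,e^{isq}X'\psi_2\rangle$ is real analytic on $\mathbb R$, and all its derivatives vanish at zero.

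\emph{Choice of coordinates.} By (Z1), we may write $\mathbb C^{2n}=\mathcal U_0\oplus\mathcal U_+\oplus\mathcal C$ with $\ran B\subset\mathcal C$. Let $\eta,\theta,\xi$ be the coordinates of the operator vector $x$ in bases of these three subspaces. They have the following features.
\begin{itemize}
\item The functionals defining $\xi$ annihilate $\mathcal V\cap\bar{\mathcal V}$. So each component of $\xi$ has the form $\ell_1^Tx+\bar\ell_2^Tx$, where $\ell_1$ and $\ell_2$ annihilate $\mathcal V$.
\item The functionals defining $\eta$ and $\theta$ annihilate $\ran B$. By (Z2),
\begin{equation}\label{nf}
\G(\eta)=A_0\eta+A_0'\xi,\qquad\G(\theta)=A_+\theta+A_+'\xi,
\end{equation}
where $A_0$ has imaginary spectrum and $-A_+$ is Hurwitz.
\item By (Z3), $z$ is a linear function of $\theta$ and $\xi$ only.
\end{itemize}

Say that a word has type $(k,j,l)$ if it has $k$ letters from $\eta$, $j$ from $\theta$ and $l$ from $\xi$. Order the types lexicographically. Reordering a word changes it by words with letters deleted, and these have smaller type. Suppose some word is not in $\mathcal I$, and let $(k,j,l)\ne(0,0,0)$ be the least type of such a word. There are three cases.

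\emph{Case $l\ge1$.} Modulo $\mathcal I$, the word equals $X(\ell_1^Tx+\bar\ell_2^Tx)$, where $X$ has type $(k,j,l-1)$. Write this as
\[
X(\ell_1^Tx)+(\bar\ell_2^Tx)X+[X,\bar\ell_2^Tx].
\]
The first two terms are in $\mathcal I$ by Property 1. The third is a combination of words of smaller type. This is a contradiction.

\emph{Case $l=0$, $j\ge1$.} Put $\mathsf m(s)=\langle\eta^{\otimes k}\otimes\theta^{\otimes j}\rangle_s$, and apply (\ref{prod}) and (\ref{nf}). Deleting two letters, or replacing a letter by one from $\xi$, lowers the type. By Property 2,
\begin{equation}\label{ode}
\dot{\mathsf m}=\mathsf A\,\mathsf m,
\end{equation}
where $\mathsf A$ is the Kronecker sum of $k$ copies of $A_0$ and $j$ copies of $A_+$. Every eigenvalue of $\mathsf A$ has positive real part. Since $\mathsf m$ is bounded, $\mathsf m(0)=0$. This holds for all $t,\chi_1,\chi_2$, so all words of this type lie in $\mathcal I$, a contradiction.

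\emph{Case $l=j=0$, $k\ge1$.} Equation (\ref{ode}) still holds, now with imaginary spectrum. Let $X,X'$ be words in $x$ of total length $k-1$. For every polynomial $p$, the operator $Xp(z)X'$ is a combination of words with fewer than $k$ letters from $\eta$. It therefore lies in $\mathcal I$. By Property 3, $Xe^{iu^Tz}X'\in\mathcal I$ for all real $u$. Taking weak limits gives
\begin{equation}\label{vn}
\rho_1(t)XZX'\rho_2(t)=0
\end{equation}
for every $Z$ in the von Neumann algebra $\mathcal Z$ generated by the operators $e^{iu^Tz}$.

The commutant of $\mathcal Z$ is generated by the operators $e^{ig^Tx}$ with $g$ real and $g^TB=0$. For such $g$, (\ref{sector}) gives $[H_2,g^Tx]=0$. The Jacobi identity then gives $[Bw,g^Tx]=0$ on $\mathcal S$. Since $Bw$ is continuous on $\mathcal S$, it commutes with $e^{ig^Tx}$. So the closure of each component of $Bw$ is affiliated with $\mathcal Z$, and is a pointwise limit on $\mathcal S$ of elements of $\mathcal Z$. By (\ref{vn}), the components of $X(Bw)X'$ lie in $\mathcal I$.

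The perturbation therefore drops out of the equation for $\langle x^{\otimes k}\rangle_s$, as do all words of length $k-2$. This tensor evolves under the Kronecker sum of $k$ copies of the Hurwitz matrix $A$, and so tends to zero. Hence $\mathsf m(s)\to0$. A solution of (\ref{ode}) with imaginary spectrum can tend to zero only if it is zero. This is again a contradiction.

Thus $\mathcal I$ contains all polynomials, and by Property 3 all Weyl operators. Their span is weakly dense in the bounded operators. Hence $\rho_1Z\rho_2=0$ for every bounded $Z$, which is impossible for two states. \eop

\noindent\emph{Proof of Theorem \ref{th2}:} By Lemmas \ref{pair} and \ref{core}, $\operatorname{rank}\E=1$. Thus (\ref{erg}) holds for each $H_2\in\mathcal W(\gamma,\delta,\beta)$, and it remains to make the constants uniform. Put $b_0=\lambda/c$, and let $\mathcal K$ be the compact set of states with $\Tr V\rho\le8b_0$. We claim that for some $t_1$ with $e^{-ct_1}\le1/4$,
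\begin{equation}\label{doeblin}
\|T_{t_1}(\rho-\rho')\|_1\le1\qquad\text{for all }\rho,\rho'\in\mathcal K,\quad H_2\in\mathcal W(\gamma,\delta,\beta).
\end{equation}

Otherwise there are counterexamples $(H_2^{(l)},\rho_l,\rho_l')$ at times tending to infinity. By (\ref{analytic}), the operators $H_2^{(l)}$ and $w^{(l)}$ are equicontinuous on $\mathcal S$, and bounded subsets of $\mathcal S$ are precompact. Along a subsequence they converge pointwise on $\mathcal S$, with limit in the same class, and $\rho_l\to\rho$, $\rho_l'\to\rho'$. The compactness and uniqueness arguments of Lemma \ref{wp} show that the corresponding solutions converge in trace norm at each fixed time. Since trace distance is nonincreasing, the limit system has $\|T_t(\rho-\rho')\|_1\ge1$ for every $t$. This contradicts (\ref{erg}) for that system, and proves the claim.

Following \cite{HM}, put $U=I+\epsilon V$. Let $\sigma\in\mathcal B$ be Hermitian with trace zero. By (\ref{base}), after scaling, we may write $\sigma=\rho-\rho'$ for two states, with
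\[
\|\sigma\|_U=2+\epsilon s,\qquad s=\Tr V(\rho+\rho').
\]
If $s\ge8b_0$, then (\ref{energy}) gives
\[
\|T_{t_1}\sigma\|_U\le2+\frac{\epsilon s}2\le\frac{1+2\epsilon b_0}{1+4\epsilon b_0}\|\sigma\|_U.
\]
If $s<8b_0$, then (\ref{doeblin}) applies, and both evolved states have mean $V$ at most $3b_0$. Since $(U^{1/2}-I)^2\le\epsilon V$, the Cauchy--Schwarz inequality gives
\[
\|T_{t_1}\sigma\|_U\le1+4\sqrt{3\epsilon b_0}+6\epsilon b_0\le\tfrac34\|\sigma\|_U
\]
for a small $\epsilon$ depending only on $b_0$. Thus $T_{t_1}$ is a strict contraction on such $\sigma$, with a factor independent of $H_2$. Iterating on $\rho-\pi$, and using (\ref{energy}) and $\Tr V\pi\le b_0$, proves robust ergodicity.

Finally, $\mathcal V\subset\ker\Lambda$. So if $\ker\Lambda\cap\ker\bar\Lambda=\{0\}$, then (Z) holds with $\mathcal U_0=\mathcal U_+=\{0\}$. \eop

\subsection{Passive Nominal Systems}
Let $a$ be the vector of annihilation operators. Consider a passive nominal system
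\begin{equation}\label{passive}
H_1=a^\dag M_1a,\qquad L=N_1a,\qquad\zeta=E_1a,\qquad F=-iM_1-\tfrac12N_1^\dag N_1,
\end{equation}
where $M_1$ is Hermitian, $E_1\in\mathbb C^{d\times n}$ and $E_1E_1^\dag=I$. Let $z$ consist of the quadratures of the $d$ modes $\zeta$. The perturbation itself need not be passive or conserve photon number.

\begin{theorem}\label{th3}
Suppose the system (\ref{passive}) satisfies (\ref{lmi}). The following are equivalent.
\begin{itemize}
\item[(i)] The uncertain system is robustly ergodic.
\item[(ii)] The stationary state is unique for all $\delta,\beta$ and all $H_2\in\mathcal W(\gamma,\delta,\beta)$.
\item[(iii)] $F-iE_1^\dag\Delta E_1$ is Hurwitz for every Hermitian $\Delta\in\mathbb C^{d\times d}$, with no bound on $\|\Delta\|$.
\item[(iv)] If $\omega$ is real, $N_1v=0$ and $(M_1-\omega I)v\in\ran E_1^\dag$, then $E_1v=0$.
\end{itemize}
\end{theorem}

\pf That (i) implies (ii) is part of Theorem \ref{th1}.

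\emph{(ii) implies (iii).} The matrix in (iii) has Hermitian part $-\frac12N_1^\dag N_1$. If it is not Hurwitz, there are a unit vector $v$ and a real $\omega$ with
\begin{equation}\label{dark}
N_1v=0,\qquad(M_1+E_1^\dag\Delta E_1)v=\omega v.
\end{equation}
Take $H_2=\sum_{j,l}\Delta_{jl}|1_j\rangle\langle1_l|$, where $|1_j\rangle$ are the one-photon states of the modes $\zeta$. This perturbation is analytic by Lemma \ref{examples}(c). It agrees with $\zeta^\dag\Delta\zeta$ on states with at most one photon. Hence the vacuum and $\sum_jv_ja_j^*|0\rangle$ are eigenvectors of $H$ annihilated by $L$. They are distinct stationary states.

\emph{(iii) implies (iv).} Suppose $N_1v=0$, $(M_1-\omega I)v=-E_1^\dag u$ and $E_1v\ne0$. The number $(E_1v)^\dag u=-v^\dag(M_1-\omega I)v$ is real. So some Hermitian $\Delta$ satisfies $\Delta E_1v=u$. Then (\ref{dark}) holds, and (iii) fails.

\emph{(iv) implies (i).} We verify (Z). Let $\mathcal M$ be the largest subspace of $\ker N_1$ with $M_1\mathcal M\subset\mathcal M+\ran E_1^\dag$. Choose $G_1$ so that $F+E_1^\dag G_1$ leaves $\mathcal M$ invariant, and let $F_0$ be its restriction to $\mathcal M$.

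First, $\mathcal M\cap\ran E_1^\dag=\{0\}$. Indeed, let $g$ lie in this intersection, and put $v=(-i\omega I-F_0)^{-1}g$ for large real $\omega$. This vector satisfies the hypotheses of (iv), so $E_1v=0$. Since $-i\omega v\to g$, we obtain $E_1g=0$, and hence $g=0$.

Next consider a solution of $\dot v=-iM_1v+E_1^\dag u$, $N_1v=0$. The span of its values is contained in $\mathcal M$, by maximality. Thus $\dot v-F_0v\in\mathcal M\cap\ran E_1^\dag$, and so $\dot v=F_0v$. If $v$ is bounded on $(-\infty,0]$, then $v(0)\in\mathcal M_0\oplus\mathcal M_+$. Here $\mathcal M_0$ is the span of the eigenvectors of $F_0$ with imaginary eigenvalues, and $\mathcal M_+$ is its spectral subspace for the open right half plane. By (iv), $E_1\mathcal M_0=\{0\}$.

In the doubled coordinates $(a,a^\#)$, where $a^\#$ is the vector of creation operators, conjugation exchanges the two blocks and conjugates their entries. Moreover,
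\[
A=\operatorname{diag}(F,\bar F),\qquad\Lambda=[\,N_1\ \ 0\,],\qquad\ran B=\ran E_1^\dag\oplus\ran E_1^T.
\]
The first block of (\ref{zero}) is the equation just considered. Hence $\mathcal V\subset(\mathcal M_0\oplus\mathcal M_+)\oplus\mathbb C^n$. Condition (Z) now holds with
\[
\mathcal U_0=\mathcal M_0\oplus\bar{\mathcal M}_0,\qquad
\mathcal U_+=\mathcal M_+\oplus\bar{\mathcal M}_+,\qquad
BG=\operatorname{diag}(E_1^\dag G_1,E_1^T\bar G_1).
\]
Theorem \ref{th2} gives (i). \eop

\begin{remark}
Theorem \ref{th3} decides a question about all analytic nonlinearities by a test on linear perturbations. The matrices $\Delta$ are unrestricted because the offset $\delta$ allows any slope near the vacuum. For one fixed $\delta$, condition (iii) remains sufficient, but we do not claim that it is necessary.
\end{remark}

\section{COHERENT GUARANTEED COST CONTROLLER DESIGN}\label{design}
As in \cite{XPD}, add a controller Hamiltonian $H_3=\frac12x^TKx$, and replace $R$ by $R+\mu K^2$ for a weight $\mu>0$. Call $H_3$ a \emph{guaranteed cost controller} if (\ref{lmi}) holds with $M+K$ and $R+\mu K^2$ in place of $M$ and $R$. Its cost bound is (\ref{lambda}).

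If $\ker\Lambda\cap\ker\bar\Lambda=\{0\}$, Theorem \ref{th2} shows that every guaranteed cost controller gives a robustly ergodic closed loop. For passive systems we can determine how much damping is needed. A controller is \emph{passive} if, up to a constant, $H_3=a^\dag K_1a$ with $K_1$ Hermitian.

\begin{theorem}\label{th4}
Consider the system (\ref{passive}), with $d$ perturbed modes and $r=\operatorname{rank}N_1$ independent loss channels.
\begin{itemize}
\item[(a)] If $r\ge d$, Lebesgue almost every passive guaranteed cost controller gives a robustly ergodic closed loop. Any passive guaranteed cost controller can be replaced by an arbitrarily close one that has this property and the same cost bound.
\item[(b)] If $r<d$, no passive guaranteed cost controller gives a robustly ergodic closed loop.
\end{itemize}
\end{theorem}

\pf We apply condition (iv) of Theorem \ref{th3} to $M_K=M_1+K_1$.

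(a) Let $\Pi=I-E_1^\dag E_1$. Condition (iv) fails exactly when
\begin{equation}\label{bad}
\Pi(M_1+K_1-\omega I)v=0
\end{equation}
for some real $\omega$ and some $v\in\ker N_1\setminus\ker E_1$. If there is no such $v$, every $K_1$ satisfies (iv). Otherwise the pairs $(\mathbb Cv,\omega)$ form a manifold of real dimension $2(n-r)-1$.

For each such $v$, the real linear map $K_1\mapsto\Pi K_1v$ is onto $\ker E_1$. To see this, let $g=E_1^\dag E_1v\ne0$ and $f\in\ker E_1$. The Hermitian matrix $(fg^\dag+gf^\dag)/|g|^2$ is mapped to $f$. So (\ref{bad}) imposes $2(n-d)$ independent real conditions on $K_1$. Its solutions $(K_1,\mathbb Cv,\omega)$ form a manifold of dimension
\[
n^2-2(n-d)+2(n-r)-1=n^2-2(r-d)-1<n^2.
\]
The projection of this manifold to the Hermitian matrices has measure zero. Finally, (\ref{lmi}) is strict, so the same $P$ and $\tau$ work for all nearby controllers, and (\ref{lambda}) is unchanged.

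(b) Take $\omega>\|M_K\|$. Since $r<d$, there is $u\ne0$ such that $v=(M_K-\omega I)^{-1}E_1^\dag u$ lies in $\ker N_1$. The matrix $E_1(M_K-\omega I)^{-1}E_1^\dag$ is negative definite, so $E_1v\ne0$. Thus (iv) fails. \eop

\section{ILLUSTRATIVE EXAMPLE}\label{ex}
Consider two modes that decay into one vacuum field, with a nonlinearity in the first:
\[
H_1=\omega_1a_1^*a_1+\omega_2a_2^*a_2,\qquad
L=\sqrt\kappa\,(a_1\cos\varphi+a_2\sin\varphi),\qquad\zeta=a_1.
\]
Let $\kappa>0$, $\omega_1\ne\omega_2$ and $0<\varphi<\pi/2$. We consider perturbations with bounded gradient, such as a Josephson term of any strength together with a constant drive. For these, $\gamma$ can be taken arbitrarily large, so (\ref{lmi}) is feasible whenever the drift matrix is Hurwitz.

The kernel of $N_1$ is spanned by $v=(\sin\varphi,-\cos\varphi)^T$. This is not an eigenvector of $M_1$, so $F$ is Hurwitz and a cost bound exists. Nevertheless, the bounded perturbation $H_2=(\omega_2-\omega_1)|1\rangle\langle1|$ of the first mode makes both $|0,0\rangle$ and $\sin\varphi\,|1,0\rangle-\cos\varphi\,|0,1\rangle$ stationary. For $R=I$ they have different costs. The small gain condition alone therefore does not give uniqueness.

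Now add the controller $H_3=ga_1^*a_2+\bar ga_2^*a_1$. Equation (\ref{bad}) becomes
\[
\omega=\omega_2-\bar g\tan\varphi.
\]
It has a real solution exactly when $g$ is real. If $\operatorname{Im}g\ne0$, the closed loop drift is Hurwitz and (iv) holds. The system then converges exponentially to a unique state for every Josephson energy and every drive amplitude. The zero $-i\omega$ has real part $\operatorname{Im}g\,\tan\varphi$. One sign is handled by Lemma \ref{past}, and the other by the second case of Lemma \ref{core}.

If instead $\varphi=0$ and $g\ne0$, the second mode has no loss of its own and the zero lies on the imaginary axis. Here $E_1v=0$, so (iv) still holds. This is the situation treated by the third case of Lemma \ref{core}.

\section{CONCLUSION}\label{con}
For sector bounded Hamiltonian perturbations, the small gain condition gives exponential convergence to a finite dimensional attractor. The attractor is a single state if the noise is nondegenerate, or if the perturbation is analytic and Condition (Z) holds. For passive nominal systems satisfying the small gain condition, robust ergodicity has an exact linear test, and passive controllers can achieve it precisely when there are at least as many independent loss channels as perturbed modes.

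The convergence rates come from compactness and are not explicit. For active nominal systems we have proved only that (Z) is sufficient. We also do not know whether analyticity can be dropped when the noise is degenerate.

\end{document}
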